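# The critical number of locations for simultaneous inference in spatio-temporal quantile regression with heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deb, Neves and Roy (2024) estimate conditional geometric quantiles of a field observed at $p$ locations and calibrate simultaneous bands by a Gumbel limit. We determine how large $p$ can be when the i.i.d. errors of their model have tail exponent $r>2$. We consider a fixed level $\tau$, scalar kernels, $m=N^{\gamma+o(1)}$ disjoint windows of effective size $N$, and $p$ between two positive powers of $N$. The mean and the well-conditioned spatial covariance vary slowly within windows, and the target is the kernel-smoothed quantile. For $r<4+2\gamma$, the critical number of locations is
$$p_n^*=4\tau(1-\tau)\Big(\sqrt{2+2\gamma}-\sqrt{4+2\gamma-r}\Big)^2N\log N .$$
With equal variances across locations, bands over all locations and windows based on the asymptotic standard error attain their nominal coverage for $p\le(1-\delta)p_n^*$. With independent locations and a regular design, their coverage tends to zero for $p\ge(1+\delta)p_n^*$. No admissible spatial correlation delays this failure by more than a constant factor. Self-normalized bands, in contrast, remain valid for $\log(mp)$ up to a small power of $N$.

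**Key words and phrases:** Asymptotic theory, geometric quantiles, heavy tails, phase transition, simultaneous confidence bands.

**MSC2020 subject classifications:** Primary 62G08, 62G15; secondary 60F10, 60G70.

## 1 Introduction

In energy, environmental and economic monitoring, quantile curves are wanted at many sites at once, together with a statement of uncertainty that holds for all of them. Such data often contain isolated spikes, as when one household draws an exceptional load while its neighbors do not. Quantile methods are attractive here because they limit the influence of any one observation.

Deb, Neves and Roy (2024) approach this problem through a kernel version of the geometric quantile of Chaudhuri (1996); see also Chowdhury and Chaudhuri (2019). With $n$ time-points, $p$ locations and bandwidth $b_n$, they state consistency for $p=o(n^{1/2})$, and asymptotic normality under conditions that include $p^{17/8}/n\to0$ and $pb_n\to0$. They then use a Gumbel limit to construct bands, with the aim of covering all locations and time-points. Their model requires only a finite error variance, and heavy tails are part of their motivation, but their proofs invoke sub-Gaussian tails. We ask how far the number of locations can be increased when the tails are in fact heavy.

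Two strands of literature bear on this question. The first concerns sample means. With $r$ moments, Gaussian critical values for the largest of $p$ means can fail once $p$ exceeds $n^{r/2-1}$ by a power of $n$ (Zhang and Wu, 2017; Kock and Preinerstorfer, 2023). Self-normalization is a known remedy for sums (Jing, Shao and Wang, 2003; see Su and Zhao, 2026, for recent bounds). The second strand concerns the spatial median. Cheng, Peng and Zou (2023) and Liu et al. (2024) obtain Bahadur representations and Gaussian approximations in the maximum norm in very high dimension; Feng (2026) surveys this area. Their models allow a heavy-tailed factor that multiplies an entire observation, which the spatial sign removes. They do not cover polynomial tails in individual coordinates. The distinction parallels that between rowwise and cellwise outliers (Alqallaf et al., 2009).

In this paper, we show that geometric quantiles have a phase transition of their own, and we locate it with its constant. The simplest case is the spatial median of $n$ vectors with independent Student coordinates on $r\in(2,4)$ degrees of freedom, with $p$ growing polynomially. Gumbel calibration is valid below, and fails above,
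$$p=\big(\sqrt2-\sqrt{4-r}\big)^2\,n\log n .$$
For $r=3$ this is about $0.17\,n\log n$, whereas the threshold for the mean is about $n^{1/2}$. To our knowledge, even this case is new.

The reason for the transition is that the geometric quantile caps the influence of a single cell at a level of order $\sqrt p$. The maximal error then results from a competition between Gaussian fluctuations and a few capped jumps. For sums, the competition between a Gaussian part and a jump is classical (Nagaev, 1979), and the role of several jumps under truncation was studied by Chakrabarty (2012). We borrow both ideas. The main work is a representation of the nonlinear estimator that is accurate at every location, including those hit by a spike. None of the theorems of Deb et al. is used.

Sections 2 and 3 describe the framework, the estimator and the assumptions. Section 4 gives the representation and the size of the maximal error. Section 5 contains the threshold and the self-normalized bands. Proofs are in Section 6 and Appendix A, and Section 7 evaluates the threshold for a standard design.

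## 2 Spatio-temporal framework

Following Deb et al. (2024), the readings at $p$ locations at time $t_i$ form the vector
$$Y_i=\mu(X_i)+\Sigma^{1/2}(X_i)\,\xi_i,\qquad i=1,\dots,n. \tag{2.1}$$
Here $X_i=X(t_i)$ is a covariate, $\Sigma^{1/2}$ is the positive definite square root, and the entries $\xi_{ij}$ are i.i.d. copies of a variable $\xi$, independent of the covariates. We condition on the covariates and treat them as deterministic. Their serial dependence therefore matters only through the design conditions below.

Fix $\tau\in(0,1)$ and take the index that Deb et al. use for inference,
$$u=(2\tau-1)\mathbf 1_p/\sqrt p,\qquad\text{so that}\quad 1-\|u\|^2=4\tau(1-\tau).$$
With $\Phi(y)=\|y\|+\langle u,y\rangle$, the conditional quantile is
$$Q(\tau,x)=\arg\min_q\mathbb E[\Phi(Y-q)\mid X=x].$$
Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm.

## 3 Nonparametric quantile estimation at many locations

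### 3.1 The estimator and its standard errors

Let $K\ge0$ be a scalar kernel and let $x_1,\dots,x_m$ be covariate values. Put $K_{ki}=K((x_k-X_i)/b_n)$. As in Deb et al., the windows $I_k=\{i:K_{ki}>0\}$ are disjoint, and we take them to be nonempty. For $i\in I_k$, define
$$w_i=\frac{K_{ki}}{(\sum_{l}K_{kl}^2)^{1/2}},\qquad h_k=\sum_{i\in I_k}w_i,\qquad a_i=\frac{w_i}{h_k}.$$
The effective window size is $N=1/\max_i w_i^2$. The estimator and its kernel-smoothed target are
$$\hat q_k=\arg\min_q\sum_{i\in I_k}a_i\Phi(Y_i-q),\qquad \bar q_k=\arg\min_q\sum_{i\in I_k}a_i\mathbb E\,\Phi(Y_i-q).$$
Centering at $\bar q_k$ amounts to removing the smoothing bias exactly. If $\mu$ and $\Sigma$ are constant, then $\bar q_k=Q(\tau,x_k)$.

Write $\sigma_{kj}^2=\Sigma(x_k)_{jj}$. The asymptotic standard error of $\hat q_{kj}$ will turn out to be $\sigma_{kj}/h_k$, so we study
$$T_{kj}=\frac{h_k(\hat q_{kj}-\bar q_{kj})}{\sigma_{kj}},\qquad T_n^*=\max_{k\le m,\ j\le p}|T_{kj}|.$$
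We also use an empirical standard error. With $\hat D_i=\|Y_i-\hat q_k\|$ and $\hat S_i=(Y_i-\hat q_k)/\hat D_i$, let
$$\hat s_{kj}=\frac{\{\sum_{i\in I_k}w_i^2(\hat S_{ij}+u_j)^2\}^{1/2}}{\sum_{i\in I_k}w_i/\hat D_i}. \tag{3.1}$$
The proofs show that all $\hat D_i$ are positive with probability tending to one.

### 3.2 Assumptions

Fix $r>2$, $\varepsilon\in(0,1]$ and $C_0\ge1$, and set
$$r_0=\min\{3,(r+2)/2\},\qquad \eta=\frac{\varepsilon(r_0-2)^2}{20r_0^2},\qquad \ell=\log(mp).$$
The following conditions are required for all large $n$.

**(A1)** The law of $\xi$ does not depend on $n$. It has a density, mean zero, variance one, and finite absolute moments of all orders below $r$.

**(A2)** The eigenvalues of $\Sigma(x)$ lie in $[C_0^{-1},C_0]$. For $i\in I_k$,
$$\|\mu(X_i)-\mu(x_k)\|_\infty+\|\Sigma^{1/2}(X_i)-\Sigma^{1/2}(x_k)\|\le C_0N^{-\varepsilon}.$$

**(A3)** $N\to\infty$, and $|I_k|\le C_0N$ for every $k$.

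**(A4)** $p\ge N^\varepsilon$ and $\ell\le N^\eta$.

The threshold results concern polynomial growth.

**(A5)** $\log m/\log N\to\gamma\in[0,\infty)$ and $\log p=O(\log N)$.

For the lower bounds, the tail exponent and the largest weight must be attained.

**(B1)** $\mathbb P(|\xi|>y)=y^{-r+o(1)}$ as $y\to\infty$.

**(B2)** For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for large $n$, at least $c_\delta m$ windows each contain at least $c_\delta N$ indices with $w_i\ge(1-\delta)N^{-1/2}$.

The standardized Student law on $r$ degrees of freedom satisfies (A1) and (B1). For the design, take $X_i=i/n$, interior points $x_k$ more than $2b_n$ apart, $nb_n\to\infty$, and a continuous kernel supported on $[-1,1]$. Riemann sums give (A3) and (B2), with
$$N\sim nb_n\int K^2\Big/\|K\|_\infty^2 .$$
The second part of (A2) then holds for some $\varepsilon$ if $b_n$ is a negative power of $n$ and $\mu$, $\Sigma^{1/2}$ are uniformly Lipschitz in the stated norms. The ordinary sample geometric quantile is the case $m=1$, $N=n$, $\gamma=0$.

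### 3.3 Key properties of the spatial signs

For $i\in I_k$, let $D_i=\|Y_i-\bar q_k\|$ and $S_i=(Y_i-\bar q_k)/D_i$. Since $Y_i$ has a density, the population criterion is strictly convex and differentiable. Hence
$$\sum_{i\in I_k}a_i\,\mathbb E(S_i+u)=0. \tag{3.2}$$
Define
$$R_k^2=\frac{\operatorname{tr}\Sigma(x_k)}{4\tau(1-\tau)},\qquad \psi_{ij}=\frac{R_k(S_{ij}+u_j)}{\sigma_{kj}},\qquad \zeta_{ij}=\frac{Y_{ij}-\mathbb EY_{ij}}{\sigma_{kj}},\qquad \theta=N^{-10\eta}.$$
Below, positive constants $c,C$ and $O(\cdot)$ terms are uniform in $n,k,i,j$.

**Lemma 3.1.** *Under (A1)–(A4), there is $c_0>0$ such that the following hold for large $n$ and all $i\in I_k$.*

*(a) $\|\bar q_k-\mu(x_k)\|_\infty\le C$, $\ \mathbb E(D_i/R_k-1)^2\le C\theta^2$, and $\mathbb P(D_i<c_0R_k)\le2^{-p}$.*

*(b) $\mathbb E(\psi_{ij}-\zeta_{ij})^2\le C\theta^2$, and $\mathbb E\langle S_i+u,e\rangle^2\le C\theta^2$ for every unit vector $e$.*

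Thus $\psi_{ij}$ is close in mean square to the standardized noise $\zeta_{ij}$. Unlike the noise, it is bounded. Put
$$\tilde p=\max_{k,j}\frac{\operatorname{tr}\Sigma(x_k)}{\sigma_{kj}^2},\qquad J_n=\Big\{\frac{\tilde p}{4\tau(1-\tau)N}\Big\}^{1/2}.$$
Then $p\le\tilde p\le C_0^2p$, and $\tilde p=p$ when the variance is the same at all locations. Since $|S_{ij}|\le1$ and $|R_ku_j|\le C$,
$$w_i|\psi_{ij}|\le J_n+CN^{-1/2}. \tag{3.3}$$

## 4 Asymptotic results

### 4.1 Asymptotic representation

Call a cell a *spike* if $|\zeta_{ij}|>H$, where $H=\sqrt N\,\ell^{-5}$. For each window and location, define the set of spikes and the sum over the remaining cells by
$$B_{kj}=\{i\in I_k:|\zeta_{ij}|>H\},\qquad U_{kj}=\sum_{i\in I_k\setminus B_{kj}}w_i\zeta_{ij}.$$
The Gumbel critical value for $mp$ two-sided statements is
$$g_n(z)=(2\ell-\log\ell-\log\pi+2z)^{1/2}.$$

**Proposition 1.** *Assume (A1)–(A4).*

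*(P1) For every real $z$, $\mathbb P(\max_{k,j}|U_{kj}|\le g_n(z))\to\exp(-e^{-z})$.*

*Moreover, each of the following holds with probability tending to one, simultaneously for all $k,j$.*

*(P2) $U_{kj}^2+\kappa|B_{kj}|\le2\ell$, where $\kappa=10\eta\log N$. Under (A5), one may instead take $\kappa=(r'-2)\log N$ for any fixed $r'\in(2,r)$.*

*(P3)*
$$T_{kj}=U_{kj}+\sum_{i\in B_{kj}}w_i\psi_{ij}+O(\ell^{-3})\Big(1+\sum_{i\in B_{kj}}w_i|\psi_{ij}|\Big).$$

*(P4)*
$$\frac{h_k^2\hat s_{kj}^2}{\sigma_{kj}^2}=\{1+O(\ell^{-3})\}\Big(1+\sum_{i\in B_{kj}}w_i^2\psi_{ij}^2\Big).$$

The proof is in Appendix A. It also shows that any prescribed pair $(k,j)$ has no spike with probability tending to one. By Lindeberg's theorem, each $T_{kj}$ is therefore asymptotically standard normal throughout the range (A4). The failures described below concern simultaneous inference only.

### 4.2 The maximal error

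By (3.3), a spike adds at most about $J_n$ to the error. By (P2), it also lowers the bound on the squared Gaussian part by about $(r-2)\log N$, because few locations have spikes. The next theorem shows that this trade-off is exact for independent locations.

**Theorem 4.1.** *Assume (A1)–(A5), $\log p/\log N\to\beta$, and $J_n/\sqrt{\log N}\to\lambda\in[0,\infty]$. With the convention $0\cdot\infty=0$, let*
$$\Gamma=\max\Big\{\nu\lambda+\sqrt{2(\beta+\gamma)-\nu(r-2)}\ :\ \nu\in\{0,1,2,\dots\},\ \nu(r-2)<2(\beta+\gamma)\Big\}.$$

*(i) If $2(\beta+\gamma)/(r-2)$ is not an integer, then $\mathbb P(T_n^*\le y\sqrt{\log N})\to1$ for every $y>\Gamma$.*

*(ii) If (B1)–(B2) hold, $\mu\equiv0$ and $\Sigma\equiv I_p$, then $\mathbb P(T_n^*\le y\sqrt{\log N})\to0$ for every $y<\Gamma$.*

When both parts apply, $T_n^*/\sqrt{\log N}\to\Gamma$ in probability. On the scale $p\asymp N\log N$, this limit is a convex piecewise linear function of $\lambda$.

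## 5 Statistical inference: simultaneous confidence bounds

### 5.1 The critical number of locations

The band displayed by Deb et al. concerns one contrast of locations over $m$ windows. Its counterpart for all locations is
$$\hat q_{kj}\pm g_n(z)\,\sigma_{kj}/h_k,\qquad k\le m,\ j\le p,$$
with $z=-\log(-\log(1-\alpha))$ for level $1-\alpha$. We call the band *valid* if
$$\mathbb P(T_n^*\le g_n(z))\to\exp(-e^{-z})\quad\text{for every }z.$$
We say that it *collapses* if
$$\mathbb P\big(T_n^*\le(1+c)\sqrt{2\ell}\big)\to0\quad\text{for some }c>0.$$
Collapse forces the coverage to zero at every nominal level. It is not repaired by uniformly ratio-consistent estimates of $\sigma_{kj}$. Nor is it repaired by critical values from another Gaussian vector with unit variances, since these are at most $\sqrt{2\ell}+o(1)$.

The following is our main result.

**Theorem 5.1.** *Assume (A1)–(A5). For $r<4+2\gamma$, let*
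$$p_n^*=4\tau(1-\tau)\Big(\sqrt{2+2\gamma}-\sqrt{4+2\gamma-r}\Big)^2N\log N .$$

*(i) If $\limsup\tilde p/p_n^*<1$, the band is valid.*

*(ii) If (B1)–(B2) hold, $\mu\equiv0$, $\Sigma\equiv I_p$ and $\liminf p/p_n^*>1$, the band collapses.*

*(iii) There is $C_1=C_1(C_0,\gamma)$ such that, under (B1)–(B2), the band collapses whenever $p\ge C_1N\log N$, for all $\mu$ and $\Sigma$ satisfying (A2).*

*For $r\ge4+2\gamma$, let $\beta^*=r/2-1-\gamma$.*

*(iv) The band is valid if $\limsup\log p/\log N<\beta^*$. Under (B1)–(B2), it collapses if $\liminf\log p/\log N>\beta^*$.*

For $\gamma=0$, the exponent in (iv) is that of the sample mean. The geometric quantile thus improves on this exponent precisely when $r<4$.

The constant in $p_n^*$ tends to zero as $r\downarrow2$, which yields a criterion free of $r$. Take $\mu\equiv0$ and $\Sigma\equiv I_p$, and assume (A3), (A5), (B2) and $p\ge N^\varepsilon$. Then the band is valid for every standardized error density with some finite moment of order above two **if and only if $p=o(N\log N)$**. Sufficiency is (i). For necessity, apply (ii) along a subsequence, with Student errors and $r$ close to two.

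### 5.2 Self-normalized bounds

Beyond the threshold, a band centered at $\hat q_k$ must be wider at some locations. By (P4), the standard error (3.1) grows only where spikes occur. This widening is sufficient.

**Theorem 5.2.** *Under (A1)–(A4), for every real $z$,*
$$\mathbb P\big(|\hat q_{kj}-\bar q_{kj}|\le g_n(z)\hat s_{kj}\ \text{ for all }k\le m,\ j\le p\big)\to\exp(-e^{-z}).$$

This band uses neither $r$ nor $\Sigma$, and it allows $mp$ as large as $\exp(N^\eta)$. We have not optimized $\eta$.

## 6 Proofs

We record some consequences of (A3)–(A4) for large $n$. Since $\sum_{i\in I_k}w_i^2=1$, we have $\sqrt N\le h_k\le\sqrt{C_0N}$ and $a_i\le1/N$. Since $r_0\le3$,
$$\varepsilon\log N\le\ell,\qquad \ell^{180}\le p,\qquad N^{-1/18}\le\theta\le\ell^{-10},\qquad H\ge N^{1/4},\qquad H^{2-r_0}\le\theta^2. \tag{6.1}$$
By (A1)–(A2) and Rosenthal's inequality, the moments of $\zeta_{ij}$ of any fixed order below $r$ are uniformly bounded. Therefore
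$$\Pi_n:=\max_{k,j}\sum_{i\in I_k}\mathbb P(|\zeta_{ij}|>H)\le CNH^{-r_0}=C\ell^{10}H^{2-r_0}\le C\theta. \tag{6.2}$$

**Proof of Lemma 3.1.** Fix a window, drop $k$, and translate so that $\mu(x_k)=0$. Put
$$A=\Sigma^{1/2}(x_k),\qquad \rho^2=\operatorname{tr}A^2+\|\bar q\|^2\ge cp,\qquad \theta_0=N^{-\varepsilon(r_0-2)/(2r_0)}\le\theta.$$
In the decomposition
$$\|A\xi_i-\bar q\|^2-\rho^2=\sum_j(A^2)_{jj}(\xi_{ij}^2-1)+\sum_{j\ne l}(A^2)_{jl}\xi_{ij}\xi_{il}-2\langle A\xi_i,\bar q\rangle,$$
the first term has $L^1$ norm at most $Cp^{2/r_0}$, by the von Bahr–Esseen inequality with exponent $r_0/2$. The other two have $L^2$ norms at most $C\sqrt p$ and $C\rho$. Also $\mathbb E\|Y_i-A\xi_i\|^2\le CpN^{-2\varepsilon}$ by (A2). Using $(y-1)^2\le|y^2-1|$ for $y\ge0$, we obtain $\mathbb E(D_i/\rho-1)^2\le C\theta_0^2$.

Since $\|S_i-(Y_i-\bar q)/\rho\|=|1-D_i/\rho|$, it follows that
$$\mathbb E\|S_i-(A\xi_i-\bar q)/\rho\|^2\le C\theta_0^2. \tag{6.3}$$
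Together with (3.2), this gives $\|\bar q/\rho-u\|\le C\theta_0$. Hence $\operatorname{tr}A^2/\rho^2=1-\|u\|^2+O(\theta_0)$, that is, $\rho=R\{1+O(\theta_0)\}$. Thus $\mathbb E(D_i/R-1)^2\le C\theta_0^2$. The second claim of (b) also follows from (6.3), because $\mathbb E\langle A\xi_i,e\rangle^2/\rho^2\le C/p$.

Choose $\delta>0$ with $\sup_y\mathbb P(|\xi-y|\le\delta)\le1/16$. For a fixed vector $y$, the probability that $|\xi_{ij}-y_j|\le\delta$ for at least $p/2$ indices is at most $2^p16^{-p/2}=2^{-p}$. Outside this event, $\|\xi_i-y\|\ge\delta\sqrt{p/2}$. The lower eigenvalue bound in (A2) now gives the last claim of (a).

Let
$$G_i=\{D_i\ge c_0R\},\qquad v_i=(R/D_i)\mathbf 1_{G_i}. \tag{6.4}$$
Then $0\le v_i\le1/c_0$, $\mathbb E(v_i-1)^2\le C\theta_0^2$, and
$$RS_{ij}=v_i(Y_{ij}-\bar q_j)+RS_{ij}\mathbf 1_{G_i^c}. \tag{6.5}$$
Inserting this in (3.2) gives
$$\bar q_j\sum a_i\mathbb Ev_i=Ru_j+\sum a_i\mathbb E(v_iY_{ij})+O(R2^{-p}).$$
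So $|\bar q_j|\le C$, which completes (a).

As $v_i$ is bounded, the $L^{2r_0/(r_0-2)}$ norm of $v_i-1$ is at most $C\theta_0^{(r_0-2)/r_0}=C\theta$. Hölder's inequality and (6.5) yield
$$\|RS_{ij}-(Y_{ij}-\bar q_j)\|_{L^2}\le C\theta.$$
Taking expectations and using (3.2) gives $\bar q_j=Ru_j+O(\theta)$. Since $\mathbb EY_{ij}=O(N^{-\varepsilon})$, the first claim of (b) follows. $\square$

Both lower-bound arguments use an elementary observation.

**Lemma 6.1.** *For each $n$, let $(E_\iota)$ be finitely many independent events with $\sum_\iota\mathbb P(E_\iota)\to\infty$. Let $(F_\iota)$ be events with $\max_\iota\mathbb P(F_\iota^c\mid E_\iota)\to0$. Then $\mathbb P(\bigcup_\iota(E_\iota\cap F_\iota))\to1$.*

**Proof.** Let $M=\sum\mathbb P(E_\iota)$. By Chebyshev's inequality, $M\{1+o_P(1)\}$ of the events $E_\iota$ occur. By Markov's inequality, only $o_P(M)$ of the events $E_\iota\cap F_\iota^c$ occur. $\square$

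**Proof of Theorem 4.1.** (i) Use (P2) with $\kappa=(r'-2)\log N$, and write $\nu=|B_{kj}|$. For $r'$ close to $r$, the non-integrality assumption forces $\nu(r-2)<2(\beta+\gamma)$ for all pairs. By (P2), (P3) and (3.3),
$$|T_{kj}|\le\sqrt{2\ell-\nu\kappa}+\{1+o(1)\}\nu J_n+o(1).$$
Divide by $\sqrt{\log N}$ and let $r'\uparrow r$.

(ii) Here $\zeta_{ij}=\xi_{ij}$, and $R_k=R=J_n\sqrt N$. Fix an admissible $\nu$, a number $\delta\in(0,1)$, and $y_0>0$ with $y_0^2<2(\beta+\gamma)-\nu(r-2)$. If $\lambda=0$, it suffices to take $\nu=0$.

Let $H'=\sqrt N\log N$. By (B1), there is a sign $\varsigma=\varsigma_n$ with $\mathbb P(\varsigma\xi>H')=N^{-r/2+o(1)}$. For a window provided by (B2), let $I_k'$ be its set of indices with $w_i\ge(1-\delta)N^{-1/2}$. Define
$$E_{kj}=\Big\{|B_{kj}|=\nu,\ \ B_{kj}\subset I_k',\ \ \varsigma\xi_{ij}>H'\text{ for }i\in B_{kj},\ \ \varsigma U_{kj}>y_0\sqrt{\log N}\Big\}.$$
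These events are independent, since they involve disjoint sets of errors.

We use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1) in the following form. Suppose that independent centered summands are bounded by $d_n$ and have total variance $1+o(1)$, and that $y_n\to\infty$ and $y_nd_n\to0$. Then their sum exceeds $y_n$ with probability at least $\exp[-\{1+o(1)\}y_n^2/2]$.

Given the set of $\nu$ spikes and their values, $U_{kj}$ is a sum of independent terms bounded by $\ell^{-5}$. Its variance is $1+o(1)$ and its mean is $O(\sqrt NH^{1-r_0})=o(1)$. There are at least $cN^\nu$ choices for the set of spikes. By (6.2), the remaining cells contain no spike with probability $1-o(1)$. Hence
$$\mathbb P(E_{kj})\ge N^{-\{\nu(r-2)+y_0^2\}/2-o(1)}.$$
There are $N^{\beta+\gamma+o(1)}$ eligible pairs, so $\sum\mathbb P(E_{kj})\to\infty$.

Let $D_{ij}^-\le D_i$ be the norm of $Y_i-\bar q_k$ with coordinate $j$ deleted. These norms are independent of the errors at location $j$. Let $F_{kj}$ be the event that $D^-_{ij}\le2R$ for all $i\in B_{kj}$. Lemma 3.1(a) gives $\mathbb P(F_{kj}^c\mid E_{kj})\le C\nu\theta^2$. By Lemma 6.1, some $E_{kj}\cap F_{kj}$ occurs with probability tending to one.

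On this event, each $i\in B_{kj}$ satisfies
$$\frac{\varsigma RS_{ij}}{\sqrt N}\ge\Big\{\frac{N}{R^2}+\frac{4N}{(H'-C)^2}\Big\}^{-1/2}\ge\lambda'\sqrt{\log N}$$
for any fixed $\lambda'\in(0,\lambda)$ and large $n$. Since $\psi_{ij}=RS_{ij}+O(1)$, all the spike terms in (P3) have sign $\varsigma$. Therefore
$$\varsigma T_{kj}\ge\{y_0+\nu(1-\delta)\lambda'-o(1)\}\sqrt{\log N}.$$
Optimizing over $y_0,\delta,\lambda'$ and $\nu$ proves the claim. $\square$

For the positive results we use the following consequence of (P1).

**Lemma 6.2.** *Assume (A1)–(A4) and fix $z$. Suppose that, with probability tending to one, statistics $Z_{kj}$ satisfy $|Z_{kj}-U_{kj}|\le C\ell^{-2}$ whenever $B_{kj}=\emptyset$, and $\max(|Z_{kj}|,|U_{kj}|)\le g_n(z)$ whenever $B_{kj}\ne\emptyset$. Then $\mathbb P(\max|Z_{kj}|\le g_n(z))\to\exp(-e^{-z})$.*

**Proof.** For fixed $\delta>0$, we have $|g_n(z\pm\delta)-g_n(z)|\sim\delta/\sqrt{2\ell}$. On the stated event and for large $n$, the event $\{\max|Z_{kj}|\le g_n(z)\}$ therefore lies between the two events $\{\max|U_{kj}|\le g_n(z\pm\delta)\}$. Apply (P1) and let $\delta\downarrow0$. $\square$

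**Proof of Theorem 5.1.** (i) Choose $r'\in(2,r)$ such that
$$\limsup\frac{J_n}{\sqrt{\log N}}<\sqrt{2+2\gamma}-\sqrt{4+2\gamma-r'},$$
and use (P2) with $\kappa=(r'-2)\log N$. Consider a pair with $\nu\ge1$ spikes, so that $\nu\kappa\le2\ell$. By concavity of the square root,
$$\sqrt{2\ell}-\sqrt{2\ell-\nu\kappa}\ \ge\ \nu\big(\sqrt{2\ell}-\sqrt{2\ell-\kappa}\big)\ \ge\ \nu\big(J_n+c\sqrt{\log N}\big).$$
The last step holds because the middle bracket decreases in $\ell$, while $p\le\tilde p\le p_n^*$ implies $\ell\le\{1+\gamma+o(1)\}\log N$. Consequently,
$$|U_{kj}|+\nu J_n\le\sqrt{2\ell}-c\sqrt{\log N}.$$
As $g_n(z)=\sqrt{2\ell}+o(1)$, (P3) and (3.3) show that both $|T_{kj}|$ and $|U_{kj}|$ are below $g_n(z)$. For pairs without spikes, $T_{kj}=U_{kj}+O(\ell^{-3})$. Lemma 6.2 applies.

(ii) By hypothesis, there is a finite $\lambda_0$ with
$$\liminf J_n/\sqrt{\log N}\ge\lambda_0>\sqrt{2+2\gamma}-\sqrt{4+2\gamma-r}.$$
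Every subsequence has a further subsequence along which the limits $\beta\ge1$ and $\lambda\ge\lambda_0$ exist. The value $\nu=1$ is admissible in Theorem 4.1 because $r<4+2\gamma$. If $\lambda=\infty$, then $\Gamma=\infty$. Otherwise $\beta=1$ and
$$\Gamma\ge\lambda_0+\sqrt{4+2\gamma-r}>\sqrt{2+2\gamma}=\lim\sqrt{2\ell/\log N}.$$
The margin does not depend on the subsequence, so Theorem 4.1(ii) gives collapse.

(iii) Take $H'=\sqrt N\log N$. For the indices $i$ provided by (B2) with $\delta=1/2$, and all $j$, let $E_{ij}=\{|\xi_{ij}|>H'\}$. These events are independent, and
$$\sum\mathbb P(E_{ij})\ge mp\,N^{1-r/2-o(1)}\to\infty. \tag{6.6}$$
For $i\in I_k$, write $Y_i-\bar q_k=\xi_{ij}\Sigma^{1/2}(X_i)e_j+Z$, where $e_j$ is the $j$th coordinate vector. Then $Z$ is independent of $\xi_{ij}$. Let $F_{ij}$ be the event that $\|Z\|\le2R_k$, $|Z_j|\le\sqrt N$, and $B_{kj}\setminus\{i\}=\emptyset$. It is independent of $E_{ij}$. Its probability tends to one uniformly, by Lemma 3.1(a), (6.2), and the bounds $\|Z\|\le D_i+C|\xi_{ij}|$ and $\mathbb EZ_j^2\le C$. By Lemma 6.1, some $E_{ij}\cap F_{ij}$ occurs with probability tending to one.

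The diagonal entries of $\Sigma^{1/2}(X_i)$ are at least $C_0^{-1/2}$. On $E_{ij}\cap F_{ij}$ we therefore have $B_{kj}=\{i\}$ and
$$R_k|S_{ij}|\ge R_k\frac{C_0^{-1/2}|\xi_{ij}|-\sqrt N}{C_0^{1/2}|\xi_{ij}|+2R_k}\ge c\min(\sqrt p,H').$$
By (P2) and (P3),
$$|T_{kj}|\ge c\min\big(\sqrt{p/N},\log N\big)-\sqrt{2\ell}-o(1),$$
where $c$ depends only on $C_0$. Now $\ell=O(\log N)$ and $\ell\le(2+\gamma)\log N+\log(p/N)$. For $C_1$ large enough, the right-hand side thus eventually exceeds $2\sqrt{2\ell}$.

(iv) Below $\beta^*$, we have $2\ell<(r'-2)\log N$ for some $r'<r$. By (P2) there are no spikes, and Lemma 6.2 applies. Above $\beta^*$, (6.6) holds, and $p/(N\log N)\to\infty$ because $\beta^*\ge1$. The proof of (iii) then applies unchanged. $\square$

**Proof of Theorem 5.2.** Use (P2) with $\kappa=10\eta\log N$, and put $Z_{kj}=(\hat q_{kj}-\bar q_{kj})/\hat s_{kj}$. For large $n$, (P2) gives $|B_{kj}|\le\ell$ and $|U_{kj}|\le\sqrt{2\ell}$. By (P3), (P4) and the Cauchy–Schwarz inequality,
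$$Z_{kj}=\frac{U_{kj}+\sum_{i\in B_{kj}}w_i\psi_{ij}}{\big(1+\sum_{i\in B_{kj}}w_i^2\psi_{ij}^2\big)^{1/2}}+O(\ell^{-2}).$$
Without spikes, this equals $U_{kj}+O(\ell^{-2})$. With at least one spike, Cauchy–Schwarz and (P2) give
$$\max(Z_{kj}^2,U_{kj}^2)\le U_{kj}^2+|B_{kj}|+o(1)\le2\ell-9\eta\log N<g_n(z)^2$$
for large $n$, since $\log\ell\le\eta\log N$. Lemma 6.2 completes the proof. $\square$

## 7 The threshold for a standard design

Deb et al. discuss the bandwidth $b_n=n^{-1/5}$, for which their condition $pb_n\to0$ requires $p=o(n^{1/5})$. Take $X_i=i/n$, the Epanechnikov kernel, and $m\asymp1/b_n$. Then $N\sim\frac{16}{15}n^{4/5}$ and $\gamma=1/4$. For $2<r<9/2$, the threshold has order $n^{4/5}\log n$. The table gives $p_n^*/(N\log N)$ at three of the levels used in their study of electricity demand.

| Tail exponent | $\tau=0.5$ | $\tau=0.9$ | $\tau=0.99$ |
|---|---|---|---|
| $r=3$ | 0.127 | 0.046 | 0.0050 |
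| $r=4$ | 0.764 | 0.275 | 0.030 |

Moving from the median to the level $0.99$ divides the critical number of locations by about 25. These are asymptotic constants, not finite-sample guarantees. Our results leave open the boundary $p\sim p_n^*$ and the exact constant for a given correlated field. They do not cover non-scalar kernels, or dense sampling of a continuous field, for which the eigenvalue bounds in (A2) fail.

## Appendix A: Proof of Proposition 1

Let $\zeta'_{ij}=\zeta_{ij}\mathbf 1\{|\zeta_{ij}|\le H\}$, so that $U_{kj}=\sum_{i\in I_k}w_i\zeta_{ij}'$. By (6.1),
$$\mathbb E(\zeta_{ij}-\zeta'_{ij})^2\le CH^{2-r_0}\le C\theta^2,\qquad \sum_{i\in I_k}w_i\mathbb E|\zeta_{ij}-\zeta'_{ij}|\le C\sqrt NH^{1-r_0}\le C\theta. \tag{A.1}$$
In particular $\mathbb EU_{kj}=O(\theta)$. Let $\Omega$ be the block diagonal matrix formed from the correlation matrices of the $\Sigma(x_k)$. By (A2) and (A.1), the covariance matrix of $(U_{kj})$ differs entrywise from $\Omega$ by $O(\theta)$.

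### A.1 Proof of (P1)

We use three published results for vectors in $\mathbb R^M$, with $M\ge3$.

1. Let $n'\ge4$ independent centered vectors have entries bounded by $L\ge1$. Suppose that their sum divided by $\sqrt{n'}$ has coordinate variances in $[1/2,2]$. On rectangles, its law differs from the centered Gaussian law with the same covariance by at most $C\{L^2\log^7(Mn')/n'\}^{1/6}$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).
2. Suppose that two centered Gaussian vectors, one with unit variances, have covariances whose largest entrywise difference is $\delta$. The Kolmogorov distance between their maxima is at most $C\delta^{1/3}\{1\vee\log(M/\delta)\}^{2/3}$ (Chernozhukov, Chetverikov and Kato, 2015, Theorem 2).
3. Let $Z$ be centered Gaussian with unit variances, bounded largest covariance eigenvalue, and absolute correlations bounded away from one. As $M\to\infty$,
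$$\mathbb P\big(\max Z_j^2-2\log M+\log\log M\le x\big)\to\exp(-\pi^{-1/2}e^{-x/2})$$
(Cai, Liu and Xia, 2014, Lemma 6).

Take $M=mp$ and $n'=\lfloor C_0N\rfloor$. Form the $l$th vector from the entries $\sqrt{n'}w_i(\zeta'_{ij}-\mathbb E\zeta'_{ij})$, where $i$ is the $l$th element of $I_k$, using zero if there is no such element. These vectors are independent, with entries bounded by $CH$. The error in the first result is thus $O(\ell^{-1/2})$.

The second result, applied to vectors of the form $(Z,-Z)$, replaces the covariance by $\Omega$ at a cost $O(\theta^{1/3}\ell^{2/3})=o(1)$. The eigenvalues of $\Omega$ lie in $[C_0^{-2},C_0^2]$, so its off-diagonal entries are at most $1-C_0^{-2}$ in absolute value. Hence the third result applies. The means, being $O(\theta)=o(\ell^{-1/2})$, do not affect the limit. $\square$

### A.2 Proof of (P2)

For pairs without spikes, the claim follows from (P1), since $g_n(z)^2<2\ell$ eventually for every $z$.

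For any deterministic $B\subset I_k$, the sum $\sum_{i\in I_k\setminus B}w_i\zeta'_{ij}$ has mean $O(\theta)$, variance at most $1+C\theta$, and terms bounded by $\ell^{-5}$. Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{i\in I_k\setminus B}w_i\zeta'_{ij}\Big|>y\Big)\le Ce^{-y^2/2},\qquad 0\le y\le\sqrt{2\ell}.$$
This sum is independent of the cells indexed by $B$, and it equals $U_{kj}$ when $B_{kj}=B$. Summing over sets $B$ of size $\nu$ gives
$$\mathbb P\big(|B_{kj}|=\nu,\ U_{kj}^2>2\ell-\nu\kappa\big)\le C\,\Pi_n^\nu\,e^{-\ell+\nu\kappa/2}.$$
The bound also holds if $2\ell-\nu\kappa<0$, because $\mathbb P(|B_{kj}|=\nu)\le\Pi_n^\nu$.

Summing over the $e^\ell$ pairs and over $\nu\ge1$, we see that it suffices to have $\Pi_ne^{\kappa/2}\to0$. For $\kappa=10\eta\log N$, this follows from (6.2). Under (A5), choose $r''\in(r',r)$ and use $\Pi_n\le C\ell^{5r''}N^{1-r''/2}$ with $\ell=O(\log N)$. $\square$

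### A.3 Proof of (P3)

We work in one window, drop $k$ where possible, and keep the notation (6.4). Put
$$\omega=\ell/\sqrt N\le\theta,\qquad W_i=S_i+u,\qquad \bar W=\sum a_iW_i,\qquad \psi'_{ij}=\psi_{ij}\mathbf 1_{G_i}\mathbf 1\{|\zeta_{ij}|\le H\}.$$

*Step 1: concentration.* We claim that, with probability tending to one, all the $G_i$ occur and, in all windows and at all locations,
$$\sum a_iv_i=1+O(\theta),\quad \|\bar W\|\le2\omega,\quad |\langle u,\bar W\rangle|\le\theta\omega,\quad \Big\|\sum a_iW_iW_i^\top\Big\|\le C\theta^2, \tag{A.2}$$
$$\sum w_i\psi'_{ij}=U_{kj}+O(\ell^{-3}),\qquad \sum w_i^2\psi_{ij}'^2=1+O(\ell^{-3}),\qquad \sum a_i\psi_{ij}'^2\le2. \tag{A.3}$$
It suffices to show that each statement fails with probability at most $Cpe^{-c\ell^2}$. For the events $G_i$, use Lemma 3.1(a) and (6.1).

The first statement in (A.2) follows from Hoeffding's inequality, as $\mathbb Ev_i=1+O(\theta)$ and $N\theta^2\ge\ell^2$. By (3.2), $\bar W$ is centered, so $\mathbb E\|\bar W\|\le N^{-1/2}$. The second statement then follows from the bounded differences inequality. The third follows from Bernstein's inequality: the terms are $O(1/N)$, and the total variance is $O(\theta^2/N)$ by Lemma 3.1(b).

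For the fourth we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $p\times p$ matrices have norms at most $L$, and their expected sum has norm at most $\mu_0$, then their sum has norm above $e^2\mu_0$ with probability at most $p\exp(-e^2\mu_0/L)$. Here $L=4/N$, and $\mu_0=C\theta^2$ by Lemma 3.1(b).

For (A.3), identity (6.5) gives $|\psi_{ij}|\le C(1+|\zeta_{ij}|)$ on $G_i$. Hence
$$|\psi'_{ij}|\le CH,\qquad |\psi_{ij}-\psi'_{ij}|\le C|\zeta_{ij}-\zeta'_{ij}|+CR\mathbf 1_{G_i^c}.$$
Lemma 3.1 also gives $\|\psi'_{ij}-\zeta'_{ij}\|_{L^2}\le C\theta$. Since $\sum w_i\mathbb E\psi_{ij}=0$, (A.1) shows that $\sum w_i(\psi'_{ij}-\zeta'_{ij})$ has mean $O(\theta)$. Its variance is $O(\theta^2)$ and its terms are $O(\ell^{-5})$. The other two sums in (A.3) have mean $1+O(\theta)$, variance $O(\ell^{-10})$ and terms $O(\ell^{-10})$. Bernstein's inequality at deviation $\ell^{-3}$ proves all three statements.

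The rest of the argument is deterministic, on the event where these bounds and (P2) hold.

*Step 2: localization.* At $\bar q$, the sample criterion has gradient $-\bar W$ and Hessian $R^{-1}\sum a_iv_i(I_p-S_iS_i^\top)$. For a unit vector $e$, we have $\langle S_i,e\rangle^2\le\|u\|^2+2|\langle W_i,e\rangle|$. By (A.2), the smallest eigenvalue of the Hessian is therefore at least $\{4\tau(1-\tau)-C\theta\}/R$.

The derivative of the Hessian of $y\mapsto\|y\|$ in any unit direction has norm at most $C/\|y\|^2$, in every dimension. Since all $D_i\ge c_0R$, the criterion is $c/R$-strongly convex on a ball of radius $cR$ about $\bar q$. As $\|\bar W\|\le2\omega$, it exceeds its value at $\bar q$ everywhere on the sphere of radius $C\omega R$, for $C$ large. By convexity,
$$\Delta:=(\hat q-\bar q)/R\quad\text{satisfies}\quad\|\Delta\|\le C\omega.$$
In particular, $\hat q$ is not a data point, and $\sum a_i\hat S_i+u=0$.

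*Step 3: the change in the distances.* Let $f_i=D_i/\hat D_i-1$. Then
$$f_i=\|S_i-v_i\Delta\|^{-1}-1=v_i\langle S_i,\Delta\rangle+O(\omega^2),\qquad \hat S_i=(1+f_i)(S_i-v_i\Delta). \tag{A.4}$$
In particular $|f_i|\le C\omega$. The estimating equation becomes the exact identity
$$\hat v\,\Delta=\bar W+\sum a_if_iS_i,\qquad\text{where}\quad \hat v=\sum a_iR/\hat D_i=1+O(\theta). \tag{A.5}$$

We need a smaller bound on the $f_i$ in mean square. Write $f_i=-v_i\langle u,\Delta\rangle+f_i'$. By (A.4), $f_i'=v_i\langle W_i,\Delta\rangle+O(\omega^2)$, so (A.2) gives $\sum a_if_i'^2\le C\theta^2\omega^2$. Taking the inner product of (A.5) with $u$, and using $S_i=W_i-u$, gives
$$\Big(\hat v-\|u\|^2\sum a_iv_i\Big)\langle u,\Delta\rangle=\langle u,\bar W\rangle+\sum a_if_i\langle u,W_i\rangle-\|u\|^2\sum a_if_i'=O(\theta\omega).$$
The bracket tends to $4\tau(1-\tau)>0$. Thus $\langle u,\Delta\rangle=O(\theta\omega)$, and
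$$\sum a_if_i^2\le C\theta^2\omega^2. \tag{A.6}$$

*Step 4: the representation.* Multiply coordinate $j$ of (A.5) by $hR/\sigma_j$. Since $|RS_{ij}/\sigma_j|\le|\psi_{ij}|+C$,
$$\Big|\hat v\,T_{kj}-\sum w_i\psi_{ij}\Big|\le\sum w_i|f_i|\big(C+|\psi'_{ij}|\big)+\sum_{i\in B_{kj}}w_i|f_i||\psi_{ij}|.$$
By Cauchy–Schwarz, (A.3) and (A.6), the first sum on the right is at most $Ch\theta\omega\le C\theta\ell$. The second is at most $C\omega\sum_{i\in B_{kj}}w_i|\psi_{ij}|$. Now use the first statement of (A.3), together with $\hat v=1+O(\theta)$, $|U_{kj}|\le\sqrt{2\ell}$ and $\omega\le\theta\le\ell^{-10}$. This gives (P3). $\square$

### A.4 Proof of (P4)

On the same event, put $\hat\psi_{ij}=R(\hat S_{ij}+u_j)/\sigma_j$, and let
$$V^2=\sum w_i^2\psi_{ij}^2,\qquad \hat V^2=\sum w_i^2\hat\psi_{ij}^2.$$
By (3.1), $h\hat s_{kj}/\sigma_j=\hat V/\hat v$. By (A.3),
$$V^2=1+O(\ell^{-3})+\sum_{i\in B_{kj}}w_i^2\psi_{ij}^2.$$
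Statements (P2) and (P3), with Cauchy–Schwarz, imply $|T_{kj}|\le C\sqrt\ell\,V$. From (A.4),
$$|\hat\psi_{ij}-\psi_{ij}|\le C\omega(1+|\psi_{ij}|)+C|T_{kj}|/\sqrt N.$$
The triangle inequality now gives $|\hat V-V|\le C\omega V$. Since $\hat v=1+O(\theta)$, (P4) follows. $\square$
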